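# The width of boundary corrections for uniform B-spline density estimators on a semi-infinite domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study boundary corrections of the order $m$ uniform B-spline density estimator on $[0,\infty)$ that are confined to the first $W$ knot intervals and keep the $n$th derivative accurate, where $1\le n\le m-2$. Put $\lambda=((n+2)^4m/W^2)^{1/3}$. If $W\ge m$, $\lambda$ is large and the knot spacing is at most $c/W$, then every such correction, linear or not, has a worst-case bias constant or pointwise variance constant of at least $e^{c\lambda}$ over a Sobolev ball. For $W\ge2m$ we construct a spline correction whose constants are at most $Cm^6e^{C\lambda}$. For these widths and spacings, constants polynomial in $m$ are therefore attainable with $n=m-2$ exactly when $W$ is at least of order $m^{5/2}(\log m)^{-3/2}$.

*Keywords:* Boundary correction; Bias–variance trade-off; Nonparametric density estimation; Splines

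*AMS Subject Classifications:* 62G07, 41A15, 46E35

## 1. Introduction

A B-spline density estimate reduces a large sample to a short list of coefficients, from which the density and its derivatives can all be evaluated. The estimator with equally spaced knots is due to Gehringer and Redner [1], and Redner [2] found its asymptotic error on the real line. Later spline methods are surveyed in ref. [3].

An endpoint spoils these error formulas. Masri and Redner [4] responded by changing the first $m-1$ coefficients of the spline of order $m$, so as to correct the estimate and its $m-2$ continuous derivatives together. They reported that the corrected estimate is highly variable at the endpoint, increasingly so as $m$ grows, and suggested correcting fewer derivatives. This leaves open whether a better correction could avoid the problem.

Results for kernel methods suggest that it could. Boundary kernels [5] and local polynomials [6] retain the interior rates. For the $q$th derivative of a regression function, the optimal endpoint kernel of Sidorenko and Riedel [7] loses only a factor $4(q+1)^2$ in mean squared error. These results, however, treat each derivative with its own estimator. They do not ask for one curve that serves both the function and a high derivative and that joins a prescribed interior estimate.

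In this paper we determine the cost of that requirement on $[0,\infty)$, up to constants in the exponent and a power of $m$, for small knot spacing and layers of at least $2m$ knots. If all $m-2$ derivatives are to be corrected within $O(m)$ knots, the worst-case bias or variance constant must be exponential in $m$. This holds for every sample size, and for nonlinear corrections that use all of the data. With about $m^{5/2}$ knots, polynomial constants can be achieved. We know of no earlier bound that relates these constants to the width of the corrected layer.

Several of our tools have precedents. The lower bound applies the Cramér–Rao inequality along a path of densities, following Low [8] and Derumigny and Schmidt-Hieber [9, Lemma 2.3]. Rapidly growing polynomials are a familiar source of instability results, as in ref. [10]. Extending the data or the density past the endpoint before smoothing is the idea of Cowling and Hall [11] and of Mynbaev and Martins-Filho [12]. The closest analytic results are those of Burenkov and Gorbunov [13] and Kalyabin [14] on the norms of Sobolev extension operators. Kalyabin showed that on the half-line the least norm grows exponentially with the smoothness, and found the exponent. We avoid this growth with a weighted extension that may alter the function near the endpoint.

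Section 2 describes the estimators, and section 3 states the main results. Section 4 gives two results on the estimators of ref. [4], including a counterexample concerning its normalization step. The tools are collected in section 5 and applied in sections 6 and 7. Section 8 is a short discussion, and two appendices contain the remaining proofs.

## 2. The B-spline density estimator and its corrections

Let $M_k$ be the density of a sum of $k$ independent variables uniform on $[-\frac12,\frac12]$. Its Fourier transform is $S^k$, where $S(\zeta)=\sin(\zeta/2)/(\zeta/2)$. Since $S^k$ vanishes to order $k$ at the nonzero multiples of $2\pi$, Poisson summation gives, for $k\ge2$, real $u$ and polynomials $p$ of degree less than $k$,

$$\sum_{i\in\mathbb Z}p(u+i)M_k(u+i)=\int pM_k. \tag{1}$$

Set $c_i=i-m/2$, $B_i(x)=M_m(x-c_i)$ and $b_i=\int_0^\infty B_i$. The support of $B_i$ is $[i-m,i]$. Given a sample $X_1,\dots,X_N$ of independent observations from a density $f$ on $[0,\infty)$ and a knot spacing $h$, consider estimators of the form

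$$\frac1{Nh}\sum_{k=1}^N\sum_{i\ge1}\varphi_i(X_k/h)\,B_i(x/h),\qquad x\ge0. \tag{2}$$

The uncorrected estimator $\hat f_N$ has $\varphi_i=B_i/b_i$. The estimator $\hat f_N^*$ of ref. [4] uses instead, for $i<m$, the linear combination $\varphi_i^*$ of $B_i,\dots,B_{i+m-1}$ that satisfies

$$\int_0^\infty\varphi_i^*p=\int_{-\infty}^\infty B_ip\qquad\text{whenever }\deg p<m. \tag{3}$$

Its normalized version is $\hat f_C=\hat f_N^*-\bar\alpha\hat f_N$, where $\bar\alpha=\int_0^\infty\hat f_N^*-1$.

Away from the endpoint these estimators are governed by

$$K(x,y)=\sum_{i\in\mathbb Z}B_i(x)B_i(y),\qquad T_hg(x)=\int_{-\infty}^\infty K(x/h,y)g(hy)\,dy,\qquad T=T_1.$$

For $x\ge mh$ we have $E\hat f_N(x)=T_hf(x)$, however $f$ is continued to the left. The constant in the leading variance term $D_{m,j}/(Nh^{2j+1})$ of refs. [2, 4] is

$$D_{m,j}=\int_0^1\int_{-\infty}^\infty\big(\partial_x^jK(x,y)\big)^2dy\,dx.$$

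Below, $C$ and $c$ are positive constants that may change from line to line and are absolute unless stated otherwise. We write $\|\cdot\|$ for the norm of $L_2(0,\infty)$ and $H^s$ for the $L_2$ Sobolev space on $(0,\infty)$. Since $K(x,\cdot)$ is a probability density,

$$D_{m,0}\le\sup K\le\sup M_m\le Cm^{-1/2}. \tag{4}$$

## 3. Assumptions and main results

**Assumption 1.** *The integers $m,n,W$ satisfy $1\le n\le m-2$ and $W\ge m$. We put*

$$s=n+2,\qquad \lambda=\left(\frac{s^4m}{W^2}\right)^{1/3}.$$

Note that $\lambda\le s$.

**Assumption 2.** *The density lies in the class $\mathcal F$ of densities $f\in H^s$ with $f\le1$ and $\|f^{(s)}\|\le1$.*

Fix $N$ and $h$. An estimator $\tilde f$ with values in $C^n[0,\infty)$ is a *correction of width $W$* if, for every $f\in\mathcal F$, its mean belongs to $C^n[0,\infty)$ and

$$E_f\tilde f=\rho_f\,E_f\hat f_N\quad\text{on }[Wh,\infty)$$

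for some number $\rho_f\ge\frac12$. The estimator need not be linear or a spline, and the factor $\rho_f$ allows for renormalization. Thus $\hat f_N^*$ has width $m$, and by equation (B1) below $\hat f_C$ has width $3m$ when $h$ is small.

We measure a correction by the constants

$$\mathcal B=\sup_{f\in\mathcal F}\frac{\|(E_f\tilde f-f)^{(n)}\|}{h^2},\qquad 
\mathcal V_j=\sup_{f\in\mathcal F}\ \sup_{x\ge0}\frac{Nh^{2j+1}\operatorname{Var}_f\tilde f^{(j)}(x)}{D_{m,j}}.$$

If there were no endpoint, Lemmas 1 and 2 below would give $\mathcal B\le Cm^2$ and $\mathcal V_j\le C$.

**Theorem 1.** *For each $\Gamma\ge1$ there is a $c>0$, depending only on $\Gamma$, with the following property. If $\lambda\ge1/c$, $h\le c/W$ and $N\ge1$, then every correction of width $W$ with $\mathcal B\le\Gamma^sW^2$ satisfies*

$$\mathcal V_0\ge e^{c\lambda}.$$

So even an exponentially large allowance for the bias of the derivative does not protect the variance of the density estimate. The next theorem shows that $\lambda$ is the right exponent.

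**Theorem 2.** *Let $W\ge2m$. There are functions $\varphi_1,\dots,\varphi_{W-1}\in L_2(0,\infty)$, depending only on $m,n,W$, such that the estimator (2), with $\varphi_i=B_i$ for $i\ge W$, equals $\hat f_N$ on $[Wh,\infty)$ and satisfies, for all $N$ and $h$,*

$$\mathcal B\le CsW^2e^{C\lambda},\qquad \mathcal V_j\le Cs^2e^{C\lambda}\quad(0\le j\le n).$$

*For fixed $m,n,W$, $f\in\mathcal F$ and $j\le n$, the layer $[0,Wh]$ contributes $o(h^4)$ to the integrated squared bias of the $j$th derivative and $O(1/(Nh^{2j}))$ to its integrated variance as $h\to0$.*

Let $\Lambda$ be the infimum of $\max(\mathcal B,\mathcal V_0,\dots,\mathcal V_n)$ over all corrections of width $W$.

**Corollary 1.** *There are absolute constants $c,C$ such that, for $W\ge2m$, $h\le c/W$ and $\lambda\ge1/c$,*

$$e^{c\lambda}\le\Lambda\le Cm^6e^{C\lambda}.$$

*Along any sequence with $m\to\infty$, $W\ge2m$ and $h\le c/W$, the quantity $\Lambda$ is bounded by a power of $m$ if and only if*

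$$\liminf\frac{W(\log m)^{3/2}}{n^2\sqrt m}>0.$$

*Proof.* Take $\Gamma=e$ in Theorem 1. Then either $\mathcal B>e^s\ge e^\lambda$ or $\mathcal V_0\ge e^{c\lambda}$. A correction of a given width also has every larger width, so we may apply Theorem 2 with width $\min(W,\lceil m^{5/2}\rceil)$. This replaces $\lambda$ by at most $\max(\lambda,1)$, and gives the upper bound for every $\lambda$. Hence $\Lambda$ is polynomially bounded exactly when $\lambda=O(\log m)$. ∎

For spline corrections the lower bound also reaches the integrated variance.

**Corollary 2.** *In Theorem 1, suppose also that $\tilde f$ is a polynomial of degree less than $m$ on each knot interval. Then*

$$\sup_{f\in\mathcal F}\int_0^\infty\operatorname{Var}_f\tilde f(x)\,dx\ \ge\ \frac{D_{m,0}}{Nh}\cdot\frac{he^{c\lambda}}{m^2}.$$

*Proof.* Expansion in Legendre polynomials shows that $\max p^2\le m^2h^{-1}\int p^2$ on an interval of length $h$ when $\deg p<m$. Apply this to $\tilde f-E_f\tilde f$ and take expectations. ∎

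## 4. Auxiliary results

The two results of this section are proved in Appendix B and do not use Assumption 2. The first gives an explicit rate for the instability observed in ref. [4].

**Theorem 3.** *If $f$ is continuous at $0$, then $Nh\operatorname{Var}\hat f_N^*(0)\to v_mf(0)$ as $h\to0$, where $v_m$ depends only on $m$. For all sufficiently large $m$, $v_m\ge e^m$.*

The second explains why Theorem 2 is modelled on $\hat f_N^*$ rather than on $\hat f_C$.

**Theorem 4.** *Fix $2\le n\le m-2$ and let $f(x)=e^{-x}$. If $h\to0$ and $Nh^{2n+1}\to\infty$, then for some $\gamma>0$ depending on $m$ and $n$,*

$$\|E\hat f_C^{(n)}-f^{(n)}\|^2\sim\gamma h^{7-2n}.$$

Thus the $h^4$ bias formula in Theorem 2 of ref. [4] does not hold as stated for $n\ge2$, and the consistency assertion in its Corollary 1 fails for $n\ge4$. The cause is that the normalization adds a multiple of the *uncorrected* estimator. For $n\ge2$ the norm $\|E\hat f_N^{(n)}\|$ can be unbounded, contrary to Lemma 3 of that paper. The estimator $\hat f_N^*$ is not affected.

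## 5. Preliminary theorems and lemmas

For $\eta\ge0$ and a function $g$ on the whole line, define

$$\|g\|_\eta^2=\int_{-\infty}^\infty\min(1,e^{2\eta x})\,|g(x)|^2dx.$$

The following extension theorem is the main step towards Theorem 2. It is proved in Appendix A.

**Theorem 5.** *Let $s\ge3$, $w>0$, $\kappa=16s/w$, $\eta\ge8\kappa$ and $Q=\exp(24s\kappa/\eta)$. There is a linear map $U$ from $L_2(0,\infty)$ to functions on $\mathbb R$ such that $Uf=f$ on $[w,\infty)$ and*

$$\|Uf\|_\eta\le CsQ\|f\|.$$

*If $f\in H^s$, then $Uf\in H^s_{\rm loc}(\mathbb R)$ and*

$$\|(Uf)^{(s)}\|_\eta\le CsQ\|f^{(s)}\|.$$

We next need two bounds on $K$ that are uniform in $m$ and $j$.

**Lemma 1.** *Let $0\le j\le m-2$, $\eta\ge0$ and $g\in H^{j+2}_{\rm loc}(\mathbb R)$. Then $(Tg)^{(j)}(x)$ is the mean of $g^{(j)}$ under a probability measure on $[x-m,x+m]$, and*

$$|(Tg-g)^{(j)}(x)|\le Cme^{m\eta^2}\int_{-m}^me^{-\eta|t|}\,|g^{(j+2)}(x+t)|\,dt. \tag{5}$$

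*Consequently,*

$$\|(Tg-g)^{(j)}\|\le Cm^2e^{m\eta^2}\,\|g^{(j+2)}1_{[-m,\infty)}\|_\eta. \tag{6}$$

*Proof.* Use $M_k'=M_{k-1}(\cdot+\frac12)-M_{k-1}(\cdot-\frac12)$ and sum by parts $j$ times. With $c_i'=c_i+j/2$ this gives

$$(Tg)^{(j)}(x)=\sum_i(g^{(j)}*M_{m+j})(c_i')\,M_{m-j}(x-c_i')=E\,g^{(j)}(x+Y). \tag{7}$$

Here $Y=Y_1+Y_2$ has independent summands, $Y_1$ equals $c_i'-x$ with probability $M_{m-j}(x-c_i')$, and $Y_2$ has density $M_{m+j}$. We have $|Y|\le m$, and $EY=0$ by equation (1).

Now $M_k(u)=\int_{u-1/2}^{u+1/2}M_{k-1}$, and each uniform summand has moment generating function at most $e^{\eta^2/24}$. Therefore

$$Ee^{\pm\eta Y}\le e^{\eta/2+m\eta^2/12}\le Ce^{m\eta^2}.$$

By Taylor's formula, the left side of (5) is at most $m\int_{-m}^mP(|Y|\ge|t|)\,|g^{(j+2)}(x+t)|\,dt$, so Markov's inequality proves (5). For $x\ge0$ we have $e^{-\eta|t|}\le\min(1,e^{\eta(x+t)})$, and (6) follows by Minkowski's inequality. ∎

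**Lemma 2.** *For $0\le j\le m-2$, $\eta\ge0$ and all real $x$,*

$$\int\big(\partial_x^jK(x,y)\big)^2e^{2\eta|y-x|}dy\le Ce^{Cm\eta^2}D_{m,j}.$$

*Proof.* The integrand vanishes for $|y-x|>m$, so the case $\eta>1$ follows from the case $\eta=0$. Let $\eta\le1$ and write $\zeta_l=\zeta+2\pi l$. By Poisson summation,

$$\int\partial_x^jK(x,y)e^{\mathrm i\zeta(y-x)}dy=S(\zeta)^m\sum_l(\mathrm i\zeta_l)^jS(\zeta_l)^me^{2\pi\mathrm il(x-c_0)}. \tag{8}$$

Apply Plancherel's identity in $y$ and Parseval's identity in $x$, and keep only $l=0$. We obtain

$$\pi D_{m,j}\ge\int_0^\infty v^{2j}S(v)^{4m}dv. \tag{9}$$

Let $\zeta=\omega\pm\mathrm i\eta$ with $|\omega|\le\pi$. Then $|S(\zeta_l)|=|S(\zeta)||\zeta/\zeta_l|$, where $|\zeta/\zeta_l|\le1$ and $\sum_l|\zeta/\zeta_l|^2\le C$. Because $m-j\ge2$,

$$\sum_l|\zeta_l|^j|S(\zeta_l)|^m\le C|\zeta|^j|S(\zeta)|^m,\qquad\sum_l|S(\zeta_l)|^{2m}\le C|S(\zeta)|^{2m}.$$

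Apply Plancherel's identity to (8) on the lines $\operatorname{Im}\zeta=\pm\eta$ and split each line into periods. The integral in the lemma is then at most

$$C\int_0^\pi|\zeta|^{2j}|S(\zeta)|^{4m}d\omega,\qquad\zeta=\omega+\mathrm i\eta. \tag{10}$$

In the product $S(\zeta)=\prod_{k\ge1}(1-\zeta^2/(2\pi k)^2)$, use the identity

$$|1-\zeta^2/a^2|^2=(1-|\zeta|^2/a^2)^2+4\eta^2/a^2.$$

Since $1-|\zeta|^2/a^2\ge\frac12$ for $a\ge2\pi$, we get $|S(\zeta)|\le e^{C\eta^2}S(|\zeta|)$.

On $\eta\le\omega\le\pi$ substitute $v=|\zeta|$, for which $d\omega\le\sqrt2\,dv$. By (9), this part of (10) is at most $Ce^{Cm\eta^2}D_{m,j}$. The remaining part is at most $Ce^{Cm\eta^2}\eta(2\eta)^{2j}$. It obeys the same bound, by (9) restricted to $[2\eta,3\eta]$, where $S(v)\ge e^{-C\eta^2}$. ∎

The lower bound rests on a smooth function that is bounded on $[0,\infty)$ but grows quickly to the left of the origin.

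**Lemma 3.** *For $L\ge m$ there is a $g\in C^s(\mathbb R)$, vanishing on $[L,\infty)$, such that*

(a) *$0\le g\le1$ on $[0,\infty)$ and $\|g\|^2\le2L/s^2$;*

(b) *$|g^{(j)}|\le33^sj!\,L^{-j}$ on $[-L,\infty)$ for $0\le j\le s$;*

(c) *$Tg(0)\ge\exp\big(\frac1{13}(s^4m/L^2)^{1/3}-1\big)$.*

*Proof.* Let $\mathsf T_s$ be the Chebyshev polynomial, and set $g(y)=p(y/L)$ for $y\le L$, where

$$p(u)=(1-u)^{s+1}\,\frac{1-\mathsf T_s(1-2u)}{2s^2u}.$$

At $u=\sin^2\theta$ the fraction equals $\sin^2(s\theta)/(s\sin\theta)^2$, which lies between $0$ and $\min(1,1/(s^2u))$. This gives (a). On the circle $|u|=2$ we have $|\mathsf T_s(1-2u)|\le11^s$ and hence $|p|\le33^s$. Cauchy's estimate gives (b).

The Taylor expansion of $\mathsf T_s$ at $1$ yields

$$p(-u)=(1+u)^{s+1}\sum_{j=0}^{s-1}\frac{2\prod_{l=1}^j4(s^2-l^2)}{(2j+2)!}\,u^j,$$

a polynomial with nonnegative coefficients. By (7) with $j=0$ and $x=0$, $Tg(0)=Ep(Y/L)$, where $Y_1$ and $Y_2$ are now symmetric. So $Tg(0)$ is at least the contribution of any one even power.

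Let $1\le k\le s/4$. Expand $Y_2^{2k}$ in its $m$ uniform summands and keep the products of $k$ distinct squares. This shows that

$$EY^{2k}\ge EY_2^{2k}\ge\binom mk\frac{(2k)!}{24^k}\ge(2k)!\left(\frac m{24k}\right)^k.$$

Also $4(s^2-l^2)\ge3s^2$ for $l\le2k$, and $(4k+2)!\le2\cdot15^k(4k)^{2k}(2k)!$. Hence

$$Tg(0)\ge\frac{2(3s^2/L)^{2k}}{(4k+2)!}\,EY^{2k}\ge\left(\frac{s^4m}{640L^2k^3}\right)^k.$$

Take $k=\lfloor(s^4m/L^2)^{1/3}/13\rfloor$, which is at most $s/13$. Since $13^3>640e$, we get $Tg(0)\ge e^k$. If $k=0$, the constant term gives the same inequality. ∎

## 6. The lower bound

*Proof of Theorem 1.* We show that a small bias in the $n$th derivative carries the interior mean all the way to the endpoint. The estimator must then respond strongly to the perturbation of Lemma 3, which is hard to detect from the data.

*The densities.* Let $L=RW$, where $R\ge2$ will depend only on $\Gamma$, and suppose that $Lh\le\frac12$. Take $g$ from Lemma 3 and put

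$$g_h=g(\cdot/h),\qquad\mu=\int_0^\infty g_h\le\tfrac12,\qquad\varepsilon=\frac{(Lh)^{s-1/2}}{4\cdot33^s\,s!}.$$

On the whole line define

$$f_0(x)=\tfrac12e^{-x/2},\qquad f_t=(1-t\mu)f_0+tg_h\quad(0\le t\le\varepsilon).$$

On $[0,\infty)$, $f_t$ is a density with $f_0/2\le f_t\le1$. By Lemma 3(b), on $[-Lh,\infty)$ we have $|f_t^{(n)}|\le1$, and the $L_2$ norm of $f_t^{(s)}$ there is at most $\frac18+\frac{\sqrt2}4<1$. In particular the restriction of $f_t$ belongs to $\mathcal F$. Write $E_t$, $\operatorname{Var}_t$ and $\rho_t$ for the corresponding quantities.

The averaging property in Lemma 1 shows that

$$|(T_hf_t)^{(n)}|\le1\ \text{ on }[0,\infty),\qquad|(T_hf_t)^{(n)}|\ge2^{-n-4}\ \text{ on }[1,2]. \tag{11}$$

For the second inequality, the average is taken within $[\frac12,\frac52]$, where $g_h=0$.

*The mean at the endpoint.* The hypothesis on $\mathcal B$, together with (6) for $\eta=0$ rescaled to spacing $h$, gives

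$$\|(E_t\tilde f-T_hf_t)^{(n)}\|\le\beta:=C\Gamma^s(Wh)^2.$$

On $[1,2]$ we have $E_t\tilde f=\rho_tT_hf_t$, so (11) implies $|\rho_t-1|\le2^{n+4}\beta$. The function $\Delta_t=E_t\tilde f-\rho_tT_hf_t$ is of class $C^n$ and vanishes on $[Wh,\infty)$. Using (11) again, $\|\Delta_t^{(n)}\|\le2^{n+5}\beta$. Taylor's formula at $Wh$ and the Cauchy–Schwarz inequality now give

$$|\Delta_t(0)|\le\frac{(Wh)^{n-1/2}}{(n-1)!}\,2^{n+5}\beta\le Cs^3(66\Gamma)^sR^{1/2-s}\,\varepsilon.$$

Fix $R=R(\Gamma)$ so large that the right side is at most $\varepsilon/2$ for every $s\ge3$.

Consider the statistic

$$\xi=\tilde f(0)-\theta\tilde f(Wh),\qquad\theta=e^{Wh/2}\le2.$$

Since $K(x+1,y+1)=K(x,y)$, we have $T_hf_0(0)=\theta T_hf_0(Wh)$. Therefore

$$E_t\xi=\Delta_t(0)+\rho_t\,t\,\big(Tg(0)-\theta Tg(W)\big).$$

Here $0\le Tg(W)\le1$ because $W\ge m$, while Lemma 3(c) gives

$$Tg(0)\ge\exp\big(R^{-2/3}\lambda/13-1\big). \tag{12}$$

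When $\lambda$ is large enough in terms of $\Gamma$, we have $Tg(0)\ge8$, and so

$$E_\varepsilon\xi-E_0\xi\ge\varepsilon\big(\tfrac12(Tg(0)-2)-1\big)\ge\tfrac14\varepsilon\,Tg(0). \tag{13}$$

*The variance.* We may assume that $\mathcal V_0<\infty$. Then $\operatorname{Var}_t\xi\le V:=9\mathcal V_0D_{m,0}/(Nh)$. By Lemma 3(a),

$$\int_0^\infty\frac{(g_h-\mu f_0)^2}{f_t}\le2\int_0^\infty\frac{g_h^2}{f_0}\le I:=\frac{12Lh}{s^2}.$$

The chi-squared divergence between samples from $f_{t'}$ and $f_t$ is thus at most $(1+I(t'-t)^2)^N-1$. By the Cauchy–Schwarz inequality,

$$|E_{t'}\xi-E_t\xi|^2\le V\big((1+I(t'-t)^2)^N-1\big).$$

Take square roots, sum over an equal partition of $[0,\varepsilon]$, and let its mesh tend to zero. The result is $|E_\varepsilon\xi-E_0\xi|\le\varepsilon\sqrt{NIV}$. With (13) and (4), this gives

$$Tg(0)^2\le C\mathcal V_0\frac{L}{s^2\sqrt m}=CR\,\mathcal V_0\,\lambda^{-3/2}.$$

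The theorem follows from (12) once $c=c(\Gamma)$ is small enough. ∎

## 7. The upper bound

*Proof of Theorem 2.* Apply Theorem 5 with $w=W-m\ge W/2$ and

$$\eta=256\sqrt{\lambda/m}=256\left(\frac{s^2}{Wm}\right)^{1/3}.$$

Then $\kappa\le32s/W$, and $\eta\ge8\kappa$ because $W^2\ge sm$. Moreover $Q\le e^{3\lambda}$ and $m\eta^2=256^2\lambda$.

The functional $g\mapsto\int B_i\,Ug$ is bounded on $L_2(0,\infty)$. Let $\varphi_i$ represent it, and let $\tilde f$ be the estimator (2). For $i\ge W$ the support of $B_i$ lies in $[w,\infty)$, so $\varphi_i=B_i$. Hence $\tilde f=\hat f_N$ on $[Wh,\infty)$. With $g=f(h\,\cdot)$ we have

$$E_f\tilde f(hx)=TUg(x),\qquad x\ge0.$$

*Bias.* By (6) and Theorem 5,

$$\|(TUg-Ug)^{(n)}\|\le Csm^2e^{C\lambda}\|g^{(s)}\|.$$

Since $Ug-g$ vanishes beyond $w$, two integrations give

$$\|(Ug-g)^{(n)}\|\le w^2\|(Ug-g)^{(s)}\|\le CsW^2e^{C\lambda}\|g^{(s)}\|.$$

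Adding these inequalities and rescaling proves the bound on $\mathcal B$.

*Variance.* Fix $x\ge0$ and let $k=\sum_iB_i^{(j)}(x)\varphi_i$. Since $f\le1$,

$$\operatorname{Var}_f\tilde f^{(j)}(hx)\le\frac{\|k\|^2}{Nh^{2j+1}}.$$

The function $k$ represents the functional $u\mapsto\int\partial_x^jK(x,y)\,Uu(y)\,dy$. Also $\min(1,e^{\eta y})\ge e^{-\eta|y-x|}$. The Cauchy–Schwarz inequality, Lemma 2 and Theorem 5 therefore give $\|k\|^2\le Cs^2e^{C\lambda}D_{m,j}$. This bounds $\mathcal V_j$, and integration over $[0,Wh]$ bounds the variance contributed by the layer.

*Bias in the layer for fixed $f$.* For $u\in H^s$, let $\bar u$ be its continuation to the left by its Taylor polynomial of degree $s-1$. On $[0,\infty)$, the function $TUu-T\bar u$ lies in the finite-dimensional space of splines that vanish beyond $W$. On this space the $L_2$ norm of the $n$th derivative is a norm. By the bounds above and (6), the linear map $u^{(s)}\mapsto TUu-T\bar u$ is bounded. Having finite rank, it takes weakly null sequences to null sequences.

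For $u=h^{1/2-s}f(h\,\cdot)$, the functions $u^{(s)}=h^{1/2}f^{(s)}(h\,\cdot)$ tend weakly to zero as $h\to0$. Hence $\|(E_f\tilde f-T_h\bar f)^{(j)}\|=o(h^{s-j})=o(h^2)$. Finally, by (5), the norm of $(T_h\bar f-f)^{(j)}$ on $[0,Wh]$ is at most $Cm^2h^2$ times the norm of $\bar f^{(j+2)}$ on $[-mh,(W+m)h]$. This is also $o(h^2)$. ∎

## 8. Discussion

Corollary 1 quantifies the proposal in ref. [4] to correct fewer derivatives. With $W=2m$, polynomial constants are possible exactly when $n=O(m^{1/4}(\log m)^{3/4})$. To serve all $m-2$ derivatives with polynomial constants, the layer must instead be widened to order $m^{5/2}(\log m)^{-3/2}$.

The obstruction comes from joining the interior estimate. The shifted combination $2\hat f_N(x+mh)-\hat f_N(x+2mh)$ has polynomial constants by Lemmas 1 and 2, but it changes the leading bias term on the whole half-line. The estimator of Theorem 2 keeps the leading terms of the interior estimator.

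For fixed $m$, Theorems 1 and 2 concern constants and not the rate in $N$. We have not optimized $c$ and $C$, and the best constant in the exponent remains open. The weights in Theorem 2 need not be splines or have bounded support. Like $\hat f_N^*$, the resulting estimate need not be nonnegative or integrate exactly to one. A practical version for moderate $m$, and extensions to bounded intervals and tensor products, remain to be studied.

## Appendix A

### The extension operator

We split a function into narrow frequency bands. In each band, its boundary values are carried by finitely many exponentials. The coefficients of the rapidly decaying exponentials can be changed at little cost, and we choose them to suppress growth on the negative axis.

Use the notation of Theorem 5 and allow complex-valued functions. For $4\kappa\le r\le4s\kappa$, define the *nodes*

$$z_k=\mathrm ir\,e^{\mathrm i\pi(2k-1)/(2s)},\qquad a_k=-\operatorname{Re}z_k=r\sin\frac{\pi(2k-1)}{2s},\qquad1\le k\le s.$$

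Concavity of the sine gives $a_k\ge(r/s)\min(k,s+1-k)$. Consequently

$$a_k\ge r/s,\qquad\Sigma(t):=\sum_{a_k\le t}a_k\le\min(2st^2/r,\ sr). \tag{A1}$$

A *mode* is a function $\psi(x)=\sum\gamma_ke^{z_kx}$ on $\mathbb R$ in which all indices $k$ have the same parity. Since $z_k^s$ depends only on that parity,

$$|\psi^{(s)}|=r^s|\psi|. \tag{A2}$$

Put $\nu_r(f)=(\|f\|^2+r^{-2s}\|f^{(s)}\|^2)^{1/2}$. The following decomposition is of the kind used for least-norm extensions [14].

**Lemma A1.** *Each $f\in H^s$ can be written on $[0,\infty)$, linearly in $f$, as $v+\psi_1+\psi_2$. Here $\psi_1,\psi_2$ are modes, $v\in H^s(\mathbb R)$ vanishes on $(-\infty,0]$, and*

$$\|\psi_1\|,\|\psi_2\|\le\nu_r(f),\qquad\|v^{(j)}\|\le r^j\nu_r(f)\quad(0\le j\le s).$$

*Proof.* Let $v$ be the orthogonal projection of $f$, in the norm $\nu_r$, onto the closure of $C_c^\infty(0,\infty)$, and extend it by zero. Plancherel's identity bounds its derivatives.

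The remainder $u=f-v$ is a square integrable solution of $u+(-1)^sr^{-2s}u^{(2s)}=0$, and hence a combination of the $e^{z_kx}$. Split it by parity as $\psi_1+\psi_2$. The two values of $z_k^s$ are opposite, so

$$\nu_r(f)^2\ge\nu_r(u)^2=\|\psi_1+\psi_2\|^2+\|\psi_1-\psi_2\|^2=2\|\psi_1\|^2+2\|\psi_2\|^2.\qquad∎$$

We use three facts about Laplace transforms. Write

$$[H]_t^2=\frac1{2\pi}\int|H(-t+\mathrm i\omega)|^2d\omega,\qquad P_Z(z)=\prod_{z_k\in Z}\frac{z-z_k}{z+\bar z_k},$$

where $Z$ is a set of nodes.

(i) We have $|P_Z|=1$ on the imaginary axis. On $\operatorname{Re}z=-t<0$, each factor of $1/P_Z$ has modulus at most $(t+a_k)/|t-a_k|$. If $a_k\notin(t/2,2t)$, this is at most $3$ and at most $\exp(3\min(a_k/t,t/a_k))$.

(ii) A mode $\psi$ with nodes in $Z$ has Laplace transform $F_\psi=\sum\gamma_k/(z-z_k)$, and $[F_\psi]_0=\|\psi\|$. The rational function $G=F_\psi P_Z$ vanishes at infinity and has no poles in the closed left half-plane. It therefore lies in the Hardy space of that half-plane, with norm $\|\psi\|$. For $t>0$ it follows that $[G]_t\le\|\psi\|$ and $|G(-t+\mathrm i\omega)|\le\|\psi\|/\sqrt{2t}$.

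(iii) Let $H$ be $e^{\delta z}$, with $\delta$ real, times a rational function that vanishes at infinity and has no poles on $\operatorname{Re}z=0$ or $\operatorname{Re}z=-t$. Let $u(x)$ be the sum of the residues of $e^{xz}H(z)$ between these lines. Then

$$\|u\|_t\le[H]_0+[H]_t.$$

Indeed, integration around tall rectangles gives $u=u_0-u_t$, where $u_0$ and $u_t$ are the inverse transforms along the two lines. By Plancherel's identity, $u_0$ and $e^{tx}u_t$ have $L_2(\mathbb R)$ norms $[H]_0$ and $[H]_t$.

Call a mode *fast* if it involves only nodes with $a_k>\kappa$.

**Lemma A2.** *A fast mode satisfies $\|\psi^{(j)}\|_{L_2(w/2,\infty)}\le2^{-s}r^j\|\psi\|$ for $0\le j\le s$.*

*Proof.* Integrate $z^je^{xz}F_\psi(z)$ around the boundary of $\{\operatorname{Re}z\le-\kappa/2,\ |z|\le2r\}$, which has length at most $4\pi r$. Take $Z$ to be the nodes of $\psi$. Each factor of $1/P_Z$ is at most $3$ in modulus on the segment, by (i), and also on the arc. So (ii) gives $|F_\psi|\le3^s\kappa^{-1/2}\|\psi\|$ on the contour. For $x\ge0$,

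$$|\psi^{(j)}(x)|\le(2r)^{j+1}3^s\kappa^{-1/2}e^{-\kappa x/2}\|\psi\|.$$

The norm on $(w/2,\infty)$ is thus at most $(2r/\kappa)6^se^{-4s}r^j\|\psi\|$. Finally, $2r/\kappa\le8s\le3^s$ and $18e^{-4}<\frac12$. ∎

**Lemma A3.** *On the modes of each parity there is a linear map $\psi\mapsto\tilde\psi$ such that $\psi-\tilde\psi$ is fast and $\|\tilde\psi\|_\eta\le4Q\|\psi\|$.*

*Proof.* Divide the nodes of the given parity into $Z_1$, $Z_2$ and $Z_3$ according as $a_k\le\kappa$, $\kappa<a_k\le\eta/2$ or $a_k>\eta/2$. Let $P_1,P_2,P_3$ be the corresponding products. Put

$$t=\kappa\max(2,\eta/r),\qquad\delta=3\Sigma(\eta/2)/\eta^2.$$

Then $2\kappa\le t\le\eta/4$.

First apply (iii), with this $t$, to $H_1=e^{-\delta z}P_2F_\psi$. Its poles in the strip lie in $Z_1$, and the residue sum is

$$u(x)=\sum_{z_k\in Z_1}\gamma_ke^{-\delta z_k}P_2(z_k)e^{z_kx}.$$

Write $P_2F_\psi=(P_1P_2P_3F_\psi)/(P_1P_3)$. Facts (i) and (ii) give

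$$\|u\|\le(1+e^A)\|\psi\|,\qquad A=\delta t+\frac{3\Sigma(\kappa)}t+3t\sum_{z_k\in Z_3}\frac1{a_k}.$$

If $\eta\ge2r$, then $Z_3$ is empty and $t=\kappa\eta/r$. By (A1), $A\le(3+6)s\kappa/\eta$. If $\eta<2r$, then $t=2\kappa$ and $\delta\le3s/(2r)$, so

$$A\le\frac{3s\kappa}r+\frac{3s\kappa}r+\frac{12s\kappa}\eta\le\frac{24s\kappa}\eta.$$

In both cases $\|u\|\le2Q\|\psi\|$.

Next apply (iii), with $\eta$ in place of $t$, to $H_2=e^{\delta z}F_u/P_2$, and let $\tilde\psi$ be the residue sum. The poles are simple and lie in $Z_1\cup Z_2$. At $z_k\in Z_1$ the coefficient of $\tilde\psi$ is $\gamma_k$, so $\psi-\tilde\psi$ is fast. We have $[H_2]_0=\|u\|$. Writing $F_u/P_2=(F_uP_1)/(P_1P_2)$, we also have

$$[H_2]_\eta\le e^{-\delta\eta}e^{3\Sigma(\eta/2)/\eta}\|u\|=\|u\|.$$

Hence $\|\tilde\psi\|_\eta\le2\|u\|\le4Q\|\psi\|$. ∎

*Proof of Theorem 5.* Convolve the indicator of $[w/2,\infty)$ with $s$ uniform densities on $[0,w/(2s)]$, as in ref. [15, section 1.3]. The result $\chi$ equals $0$ on $(-\infty,w/2]$ and $1$ on $[w,\infty)$. Almost everywhere it satisfies $|\chi^{(j)}|\le(4s/w)^j\le\kappa^j$ for $0\le j\le s$.

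The operator $f\mapsto f^{(s)}$ with domain $H^s$ is closed and densely defined in $L_2(0,\infty)$. Its absolute value $\mathcal A$ is self-adjoint and nonnegative, has the same domain, and satisfies $\|\mathcal Af\|=\|f^{(s)}\|$. Let

$$r_l=4\kappa\,2^{l/s},\qquad J=\lceil s\log_2(s/2)\rceil.$$

Then $2s\kappa\le r_J\le4s\kappa$ and $J+2\le s^2$. Write $f=f_0+\dots+f_{J+1}$ using the spectral projections of $\mathcal A$ for

$$[0,r_0^s],\quad(r_0^s,r_1^s],\quad\dots,\quad(r_{J-1}^s,r_J^s],\quad(r_J^s,\infty).$$

We construct, linearly in $f_l$, a function $g_l$ on $\mathbb R$ that equals $f_l$ on $[w,\infty)$ and satisfies

$$\|g_l\|_\eta\le CQ\|f_l\|,\qquad\|g_l^{(s)}\|_\eta\le CQ\|f_l^{(s)}\|. \tag{A3}$$

The second bound is asserted when $f_l\in H^s$, and in that case each construction gives $g_l\in H^s_{\rm loc}(\mathbb R)$.

*The bands $1\le l\le J$.* Take $r=r_l$. The spectral restriction gives $\nu_r(f_l)\le\sqrt2\|f_l\|$ and $r^s\|f_l\|\le2\|f_l^{(s)}\|$. Decompose $f_l$ by Lemma A1 and set

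$$g_l=v+\sum_{i=1}^2\big(\tilde\psi_i+\chi\,(\psi_i-\tilde\psi_i)\big).$$

For a fast mode $d$, Leibniz's rule and Lemma A2 give

$$\|(\chi d)^{(s)}\|\le2^{-s}(r+\kappa)^s\|d\|\le r^s\|d\|.$$

By Lemma A3 and (A2), both $\|g_l\|_\eta$ and $r^{-s}\|g_l^{(s)}\|_\eta$ are therefore at most $CQ\nu_r(f_l)$. This proves (A3).

*The highest band.* Set $g_{J+1}=\chi f_{J+1}$. The first bound in (A3) is immediate. For the second, take $r=r_J$, so that every mode is fast by (A1). By Lemmas A1 and A2, the norm of $f_{J+1}^{(j)}$ on $(w/2,\infty)$ is at most $2r^j\nu_r(f_{J+1})$. Since $\kappa/r\le1/(2s)$,

$$\|g_{J+1}^{(s)}\|_\eta\le2(r+\kappa)^s\nu_r(f_{J+1})\le C\|f_{J+1}^{(s)}\|.$$

*The lowest band.* Let $g_0$ continue $f_0$ to the left by its Taylor polynomial of degree $s-1$. The second bound in (A3) is immediate. Take $r=r_0\le\eta/2$ and decompose $f_0$ by Lemma A1. Its Taylor polynomial is that of $\psi_1+\psi_2$. Facts (i)–(iii), applied to $F_{\psi_i}$, give

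$$\|\psi_i\|_\eta\le(1+e^{3sr/\eta})\|\psi_i\|\le CQ\|f_0\|.$$

On the negative axis, the Taylor remainder of $\psi_i$ is the $s$-fold integral of $\psi_i^{(s)}$ from $0$. By Young's inequality and (A2), its weighted norm there is at most $(r/\eta)^s\|\psi_i\|_\eta$. This proves the first bound.

Put $Uf=\sum_lg_l$. Orthogonality of the spectral projections and $J+2\le s^2$ give $\sum_l\|f_l\|\le s\|f\|$ and, for $f\in H^s$, $\sum_l\|f_l^{(s)}\|\le s\|f^{(s)}\|$. Summing (A3) proves the theorem. For real $f$, replace $Uf$ by its real part. ∎

## Appendix B

### Proofs of the auxiliary results

*Proof of Theorem 3.* Let $k=\sum_{i=1}^{m-1}B_i(0)\varphi_i^*$, which vanishes beyond $2m$. By (2), the stated limit holds with $v_m=\|k\|^2$.

Take $p(y)=\mathsf T_{m-1}(1-y/m)$. By (3) and (1),

$$\int_0^{2m}kp=Tp(0)=Ep(Z),$$

where $Z$ has density $M_{2m}$. We have $|p|\le1$ on $[0,2m]$ and $p\ge0$ on the negative axis. For $y\le-m/4$ we have $p(y)\ge\mathsf T_{m-1}(5/4)\ge2^{m-2}$. Hence

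$$\sqrt{2mv_m}\ge2^{m-2}P(Z\le-m/4)-1.$$

The variable $Z/m$ is the mean of $2m$ independent variables uniform on $[-1,1]$. Cramér's theorem [16, section 2.2] gives $P(Z\le-m/4)=e^{-2m(I_0+o(1))}$, where

$$I_0=\sup_{t\ge0}\Big(\frac t4-\log\frac{\sinh t}t\Big).$$

This concave function has negative derivative at $t=0.8$. The product formula for $\sinh$ gives $\log(\sinh t/t)\ge t^2/6-t^4/180$. Thus $I_0\le3/32+0.8^4/180<0.0961$, and

$$\liminf_{m\to\infty}m^{-1}\log v_m\ge2\log2-4I_0>1.\qquad∎$$

*Proof of Theorem 4.* Constants in this proof may depend on $m$ and $n$. We have $\bar\alpha=N^{-1}\sum_ka(X_k/h)$, where $a=\sum_{i=1}^{m-1}(b_i\varphi_i^*-B_i)$ vanishes beyond $2m$. For any bounded density, independence gives

$$E(\bar\alpha\hat f_N(x))=\Big(1-\frac1N\Big)E\bar\alpha\,E\hat f_N(x)+\frac1{Nh}\sum_{i\ge1}\frac{E[(aB_i)(X_1/h)]}{b_i}B_i(x/h). \tag{B1}$$

The last term vanishes for $x\ge3mh$. Its $n$th derivative has norm $O(h^{1/2-n}/N)$, which is $o(h^{7/2-n})$ under the hypotheses.

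Let $\bar c_i=b_i^{-1}\int_0^\infty yB_i(y)\,dy$. Then $\bar c_i>c_i$ for $1\le i<m$, and $\bar c_i=c_i$ for $i\ge m$. By (3),

$$\int_0^\infty a=0,\qquad\int_0^\infty ya(y)\,dy=-\sum_{i=1}^{m-1}b_i(\bar c_i-c_i)=:-\gamma_1<0.$$

For $f(x)=e^{-x}$ it follows that $E\bar\alpha\sim\gamma_1h^2$.

Put $\phi=\sum_{i=1}^{m-1}(\bar c_i-c_i)B_i$. On $0\le x\le m$,

$$E\hat f_N(hx)=\sum_{i\ge1}\big(1-h\bar c_i+O(h^2)\big)B_i(x).$$

Since $\sum_iB_i=1$, $\sum_ic_iB_i(x)=x$ and $n\ge2$, we obtain there

$$(E\hat f_N^{(n)})(hx)=-h^{1-n}\phi^{(n)}(x)+O(h^{2-n}).$$

The function $\phi$ is positive at $0$ and vanishes beyond $m$, so $\|\phi^{(n)}\|>0$. On $[mh,\infty)$ the norm of $E\hat f_N^{(n)}$ is bounded, by Lemma 1. Equation (B1) therefore gives

$$\|E(\bar\alpha\hat f_N^{(n)})\|\sim\gamma_1\|\phi^{(n)}\|\,h^{7/2-n}.$$

Finally, continue $f$ to the left as $e^{-x}$. By (3), the first $m-1$ spline coefficients of $E\hat f_N^*$ and $T_hf$ differ by $O(h^m)$, and the others agree. Together with Lemma 1, this shows that $\|E\hat f_N^{*(n)}-f^{(n)}\|=O(h^2)=o(h^{7/2-n})$. The theorem follows with $\gamma=\gamma_1^2\|\phi^{(n)}\|^2$. ∎
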